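# LSRS: An Optimal Sketched Preconditioner for Regularized Least Squares of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present LSRS, a least squares solver that keeps the random normal projection and the singular vectors used by LSRN but replaces the singular values of the sketch. With a sketch of $s$ rows and a matrix of rank $\rho s$, LSRN has limiting condition number $(1+\sqrt\rho)/(1-\sqrt\rho)$. We improve this result in two ways at once. The rank is replaced by the effective dimension of the Tikhonov-regularized problem, so the size and rank of the matrix may be arbitrarily larger than $s$. The bound is replaced by a constant $\kappa_*(\rho)$ that is strictly smaller for every $\rho\in(0,1)$ and is at most $8/\sqrt{1-\rho}$, whereas the LSRN bound grows like $4/(1-\rho)$. The failure probability is exponentially small in $s$, uniformly in the matrix and the regularization parameter. We also prove that $\kappa_*(\rho)$ is optimal: on tall matrices, no preconditioner built from $s$ sketched rows has a better worst case, even if the rows are chosen adaptively.

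## 1. Introduction

Random projection is now a standard way to precondition large least squares (LS) problems. The matrix is compressed, the small matrix is factored, and the factor is passed to an iterative method. The sketch size determines both the cost of the factorization and the number of iterations, so it is natural to ask how good a preconditioner a sketch of given size can provide.

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda\ge0$, we consider
$$
\text{minimize}_{x\in\mathbb R^n}\quad \|Ax-b\|^2+\lambda\|x\|^2, \tag{1.1}
$$
and denote the min-length solution by $x^*$. Put
$$
A_\lambda=\begin{pmatrix}A\\ \sqrt\lambda\, I\end{pmatrix},\qquad H=A^TA+\lambda I,\qquad r_\lambda=\operatorname{tr}(A^TAH^\dagger).
$$
The *effective dimension* $r_\lambda$ equals $\operatorname{rank}(A)$ when $\lambda=0$, and it can be far smaller when $\lambda>0$.

The solver LSRN of Meng, Saunders, and Mahoney [19] builds a preconditioner $N$ from the singular value decomposition (SVD) of $GA$, where $G$ is an $s\times m$ standard normal matrix. Their main result [19, Theorems 4.4 and 4.5] is that, if $\operatorname{rank}(A)\le\rho s$, then with probability at least $1-2e^{-\alpha^2s/2}$,
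$$
\kappa(AN)\le\frac{1+\alpha+\sqrt\rho}{1-\alpha-\sqrt\rho}, \tag{1.2}
$$
and LSQR converges at rate $\alpha+\sqrt\rho$.

In this paper we change only the diagonal factor of that SVD. The resulting solver, LSRS (least squares by random projection and shrinkage), satisfies
$$
r_\lambda\le\rho s\quad\Longrightarrow\quad\kappa(A_\lambda N)\le\kappa_*(\rho)+\alpha
$$
with probability $1-e^{-cs}$ for large $s$, whatever $m$, $n$, the rank, and $\lambda$ are (Theorem 4.3). The constant $\kappa_*(\rho)$ is given by an explicit initial value problem, and no method can improve it (Theorem 5.2). A closed-form estimate gives the following comparison.

| $\rho$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| limit of (1.2), for $\operatorname{rank}(A)=\rho s$ | 5.83 | 38.0 | 398 |
| upper bound on $\kappa_*(\rho)$, for $r_\lambda\le\rho s$ | 5.12 | 19.3 | 74 |

Section 2 reviews earlier work. Section 3 constructs the optimal weights for a triangular factor. Section 4 introduces LSRS and proves the main theorem, and section 5 proves the matching lower bound.

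## 2. Sketched preconditioners

### 2.1. Randomized least squares solvers

In 2008, Rokhlin and Tygert [22] used the triangular factor of a sketch as a preconditioner, and in 2010 Avron, Maymounkov, and Toledo [2] developed this approach into Blendenpik. LSRN followed in 2011. By the Bai–Yin law [3], the constant in (1.2) is exact for the LSRN preconditioner.

Avron, Clarkson, and Woodruff [1] showed in 2017 that sketch sizes for regularized problems can depend on $r_\lambda$ in place of the rank. Ozaslan, Pilanci, and Arikan [20] and Lacotte and Pilanci [16] obtained convergence rates of order $\sqrt{r_\lambda/s}$ by preconditioning with the sketched Gram matrix plus $\lambda I$. The worst case of that preconditioner over $r_\lambda\le\rho s$ is no better than (1.2), as matrices of rank $\rho s$ with large singular values show.

In 2020, Lacotte and Pilanci [15] found the optimal first-order methods for the usual preconditioner. Their rate is $\sqrt\rho$ for Gaussian sketches. Orthogonal sketches give a gain that vanishes as $s/m\to0$. In 2026, Heidary [12] proved the Nelson–Nguyen conjecture on sparse embeddings, and Epperly and Webber [9] identified the minimax embeddings for sketch-and-solve. These last two results concern the choice of the sketch, while ours concerns what is computed from it.

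### 2.2. Covariance estimation

The rows of $GA$ are normal samples with covariance $A^TA$, and several of our ideas come from statistics. James and Stein [13] showed that a diagonally weighted Cholesky factor is minimax for Stein's loss; see also Eaton and Olkin [8]. Takemura [23] averaged such estimators over bases to obtain estimators that change only the eigenvalues. Donoho and Ghorbani [7] found optimal eigenvalue shrinkers for condition number loss when the covariance is a finite-rank perturbation of the identity.

We also use the principle that averaging over random subsets of columns acts as ridge regularization. It appears in LeJeune, Javadi, and Baraniuk [18] and, as a resolvent formula for expected projections, in Dereziński et al. [6]. Rescaling the regularization parameter to remove sketching bias is due to Dereziński et al. [5].

### 2.3. Relationship with our contributions

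Weighting a triangular factor is a tool for sketches that have at least as many rows as the rank. Our main step removes this restriction with no loss in the constant. We show that a suitable function of the sketched Gram matrix is, up to a small error relative to $H$, an average of weighted triangular estimates for random unregularized problems of rank about $r_\lambda$. Bounds in the positive semidefinite order survive averaging, so both spectral edges carry over. No assumption is made on the spectrum of $A$ beyond $r_\lambda\le\rho s$.

Throughout, $\rho\in(0,1)$ is fixed and $d=1-\rho$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cs}$ for $s\ge s_0$, where $c>0$ and $s_0$ depend only on $\rho$ and on the accuracy parameters in use. In sections 3 and 4, constants $C$ and $O(\cdot)$ depend only on $\rho$. We use Gaussian concentration and the standard bounds on singular values of normal matrices [4] freely.

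## 3. Preconditioning with a weighted triangular factor

### 3.1. The optimal weights

Call a positive Lipschitz function $z$ on $[d,1]$ *admissible* if $z'$ has constant sign and is bounded away from zero. Define
$$
\Phi[z](\tau)=\frac1{z'(\tau)}+\frac d{z(d)}+2\int_d^\tau\frac{dt}{z(t)}
=\frac1{z'(\tau)}+\frac{\tau}{z(\tau)}+\int_d^\tau\Big(\frac1z+\frac{tz'}{z^2}\Big)dt. \tag{3.1}
$$
Increasing functions will certify upper spectral bounds, and decreasing functions will certify lower ones. We therefore look for one of each with the same $\Phi$.

Consider the system
$$
\begin{gathered}
X'=\sqrt{\mu/p},\qquad Y'=-\sqrt{\mu/q},\qquad \Delta'=2/Y-2/X,\\
p'=2M/X^2,\qquad q'=2M/Y^2,\qquad M'=-\mu,
\end{gathered} \tag{3.2}
$$
where $\mu=(\sqrt p+\sqrt q)^2/\Delta^2$. With $k_0=\sqrt\rho+\sqrt{1+\rho}$, the initial values at $\tau=d$ are
$$
(X,Y,\Delta,p,q,M)=(k_0,\ k_0^{-1},\ 2d\sqrt\rho,\ k_0^{-2},\ k_0^2,\ 1/d).
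$$

**Lemma 3.1.** *The system has a smooth solution on $[d,1]$ with $X,Y,\Delta,p,q>0$, and $v:=\Phi[X]=\Phi[Y]$ is positive. Every admissible $z$ with $z(1)=1$ satisfies*
$$
\int_d^1\mu\,\Phi[z]\ge X(1)\int_d^1\mu v\quad\text{if }z'>0,\qquad
\int_d^1\mu\,\Phi[z]\le Y(1)\int_d^1\mu v\quad\text{if }z'<0. \tag{3.3}
$$

*Proof.* Work on the maximal interval in $[d,1]$ on which the five functions are positive. Both $\mu\Delta$ and $M\Delta'$ have derivative $p'X'-q'Y'-\mu\Delta'$. Hence $\mu\Delta-M\Delta'$ keeps its initial value $2/\sqrt\rho$. Both $M\Delta$ and $qY-pX$ have derivative $M\Delta'-\mu\Delta$ and initial value $2\sqrt\rho$. Thus
$$
M\Delta=qY-pX=2(1-\tau)/\sqrt\rho. \tag{3.4}
$$
It follows that $X>Y$, $0\le M\le1/d$ and $q\ge p$, that $\Delta,p,q$ increase, and that $p$ is bounded. Since $\int\mu\le1/d$, $X$ is bounded too.

Next, $-Y'=(1+\sqrt{p/q})/\Delta\le2/\Delta$, which gives $(\log(\Delta Y))'\ge-2/(X\Delta)$. So $\Delta Y$ is bounded away from zero. Then $-(\log Y)'\le2/(\Delta Y)$ keeps $Y$ away from zero, and $q$ and $\Delta$ are bounded. The solution therefore reaches $\tau=1$, where $M(1)=0$ by (3.4).

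The identity $\Phi[X]=\Phi[Y]$ follows from $1/X'-1/Y'=\Delta$ and $\Delta(d)=d/Y(d)-d/X(d)$. Clearly $\Phi[X]>0$.

Since $M(\tau)=\int_\tau^1\mu$ and $dM(d)=1$,
$$
\mathcal J(z):=\int_d^1\mu\,\Phi[z]=\int_d^1\Big(\frac\mu{z'}+\frac{2M}z\Big)+\frac1{z(d)}.
$$
On increasing functions $\mathcal J$ is convex. Its derivative at $X$ in a direction $e$ with $e(1)=0$ is $-\int(pe)'-p(d)e(d)=0$. Thus $X$ minimizes $\mathcal J$ among increasing functions with the same value at $1$.

On decreasing functions put $\zeta=1/z$. Then $\mathcal J=\int(2M\zeta-\mu\zeta^2/\zeta')+\zeta(d)$ is concave in $\zeta$. Because $(qY^2)'=2M+2\mu Y/Y'$ and $q(d)Y(d)^2=1$, its derivative at $1/Y$ in such a direction is $\int(qY^2e)'+e(d)=0$. Thus $Y$ is a maximizer. The scaling $\mathcal J(cz)=\mathcal J(z)/c$ now gives (3.3). ∎

We define the constant and the weight function by
$$
\kappa_*=\kappa_*(\rho)=\sqrt{X(1)/Y(1)},\qquad w(\tau)=\frac1{Y(1)\,v(\tau)}. \tag{3.5}
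$$

**Lemma 3.2.** *For every $\rho\in(0,1)$,*
$$
\kappa_*+\frac1{\kappa_*}\le\frac8{\sqrt{1-\rho}}-6,\qquad\text{and hence}\qquad \kappa_*<\frac{1+\sqrt\rho}{1-\sqrt\rho}.
$$

*Proof.* Put $g=d^{-1/2}$, $u_0=\sqrt\rho/2$ and $P=4u_0(1+u_0^2)^{-5/2}$. Let $u$ solve $u'=(1+u^2)^{-3/2}/(dP)$ with $u(d)=u_0$, and set $z_\pm=(1\pm u/\sqrt{1+u^2})^2$. Then
$$
\frac1{z_+'}-\frac1{z_-'}=dP(1+u^2)^4,\qquad \frac1{z_-}-\frac1{z_+}=4u(1+u^2)^{3/2}.
$$
The derivative of the first expression is twice the second, and at $\tau=d$ the first is $d$ times the second. Hence $\Phi[z_+]=\Phi[z_-]$. By (3.3), $\kappa_*^2\le z_+(1)/z_-(1)$, that is, $\kappa_*+1/\kappa_*\le2+4u(1)^2$.

It remains to prove $u(1)^2\le2g-2$, or equivalently
$$
U(g):=\int_{u_0}^{\sqrt{2g-2}}(1+u^2)^{3/2}\,du-\frac{g^2-1}P\ge0.
$$
Here $u_0^2=(g^2-1)/(4g^2)$, and $U(g)\to0$ as $g\downarrow1$. The terms containing $du_0/dg$ cancel in $U'$, leaving $U'=(2g-1)^{3/2}(2g-2)^{-1/2}-2g/P$. So $U'\ge0$ is equivalent to
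$$
512(g+1)g^6(2g-1)^3\ge(5g^2-1)^5.
$$
Equality holds at $g=1$, and the logarithmic derivative of the ratio of the two sides is
$$
\frac{(g-1)(5g^2+5g-6)}{g(g+1)(2g-1)(5g^2-1)}\ge0.
$$
Finally, $\kappa=(1+\sqrt\rho)/(1-\sqrt\rho)$ has $\kappa+1/\kappa=4g^2-2$, which exceeds $8g-6$ by $4(g-1)^2$. ∎

### 3.2. Extreme singular values

For a large integer $L$, fixed independently of $s$, put
$$
h=\rho/L,\qquad\delta=h^3,\qquad t_k=1-kh,\qquad\beta_0=w(1),\qquad\beta_k=w(t_k)-w(t_{k-1}).
$$
Note that $\sum_{k\le L}|\beta_k|\le C$. The matrix $Q$ in the next proof is a certificate in the spirit of Lehner's variational formula [17].

**Lemma 3.3.** *Let $0=n_0<n_1<\dots<n_L$ satisfy $|n_k-khs|\le\delta s$. Let $F\in\mathbb R^{s\times n_L}$ have independent $N(0,1/s)$ entries, and let $\Pi_k$ project onto the orthogonal complement of its first $n_k$ columns. Then w.o.p., for all $y$,*
$$
(1-C\sqrt h)\|y\|^2\le\sum_{k=0}^{L-1}\beta_k\|\Pi_kFy\|^2\le(\kappa_*^2+C\sqrt h)\|y\|^2. \tag{3.6}
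$$

*Proof.* Let $T$ be the upper triangular QR factor of $F$ with positive diagonal. By Bartlett's decomposition its entries are independent, with $sT_{ii}^2\sim\chi^2_{s-i+1}$ and $T_{ij}\sim N(0,1/s)$ for $i<j$. From now on subscripts denote blocks, block $j$ consisting of the indices in $(n_j,n_{j+1}]$.

The sum in (3.6) equals $\sum_jw(t_j)\|(Ty)_j\|^2$. With $V=\bigoplus_jv(t_j)I$, it therefore suffices to prove
$$
Y(1)V-C\sqrt h\,I\preceq TT^T\preceq X(1)V+C\sqrt h\,I. \tag{3.7}
$$
Replace the diagonal blocks of $T$ by $\sqrt{t_j}\,I$ and call the result $T_0$. W.o.p. $\|T-T_0\|\le C\sqrt h$ and $\|T_0\|\le4$. Let $z$ be $X/X(1)$ or $Y/Y(1)$, so that $\Phi[z]$ is $X(1)v$ or $Y(1)v$. For $\|y\|=1$ and $\|x\|\le4$, set
$$
\Psi_0(y,x)=2y^TT_0x-\|x\|^2-\sum_j\Phi[z](t_j)\|y_j\|^2.
$$
Its maximum over $x$ is $\|T_0^Ty\|^2-\sum_j\Phi[z](t_j)\|y_j\|^2$. So (3.7) follows if, w.o.p., $\max_y\max_x\Psi_0\le Ch$ when $z'>0$ and $\min_y\max_x\Psi_0\ge-Ch$ when $z'<0$.

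*Gaussian comparison.* Take scalars $\gamma_{ij}$ and vectors $\xi_{ij},\eta_{ij}$ with independent $N(0,1/s)$ entries. Let
$$
\Psi_1=\Psi_0+2\sum_{i<j}\gamma_{ij}\|y_i\|\|x_j\|.
$$
W.o.p. this is uniformly within $h$ of $\Psi_0$. Define $\Psi_2$ by replacing each term $y_i^TT_{ij}x_j$, $i<j$, in $\Psi_0$ with $\|y_i\|\xi_{ij}^Tx_j+\|x_j\|\eta_{ij}^Ty_i$. The processes $\Psi_1$ and $\Psi_2$ have equal means, and the covariance of $\Psi_1$ minus that of $\Psi_2$ is
$$
\frac4s\sum_{i<j}\big(\|y_i\|\|y_i'\|-y_i^Ty_i'\big)\big(\|x_j\|\|x_j'\|-x_j^Tx_j'\big).
$$
This is nonnegative and vanishes when $y=y'$. Under these conditions the inequalities of Slepian and Gordon [10] state that $\max\max\Psi_1$ is stochastically at most $\max\max\Psi_2$, and that $\min_y\max_x\Psi_1$ is stochastically at least $\min_y\max_x\Psi_2$.

*Completing the square.* Define
$$
Q(\tau)=\begin{pmatrix}z&-\sqrt\tau\\-\sqrt\tau&\tau/z+1/z'\end{pmatrix}.
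$$
Then $\det Q=z/z'$, $(Q^{-1})_{11}=1/z+\tau z'/z^2$ and $(Q^{-1})_{22}=z'$. By (3.1),
$$
Q_{11}(\tau)+\int_\tau^1(Q^{-1})_{22}=1,\qquad Q_{22}(\tau)+\int_d^\tau(Q^{-1})_{11}=\Phi[z](\tau). \tag{3.8}
$$
Put $\xi_j=\sum_{i<j}\|y_i\|\xi_{ij}$ and $\eta_j=\sum_{k>j}\|x_k\|\eta_{jk}$. W.o.p., for each $j$, the Gram matrix of the $L-1$ random vectors in these sums is within $h^2$ of $hI$. Hence, uniformly in $x$ and $y$,
$$
\|\xi_j\|^2=h\sum_{i<j}\|y_i\|^2+O(h^2),\qquad\|\eta_j\|^2=h\sum_{k>j}\|x_k\|^2+O(h^2),\qquad\xi_j^T\eta_j=O(h^2).
$$
Let $Q_j=Q(t_j)\otimes I$ and $e_j=(x_j,y_j)-Q_j^{-1}(\xi_j,\eta_j)$. Expanding, and using Riemann sums in (3.8), we obtain
$$
\Psi_2=-\sum_je_j^TQ_je_j+O(h).
$$
If $z'>0$, each $Q_j$ is positive definite, so $\Psi_2\le Ch$.

If $z'<0$, choose $x_j=(\sqrt{t_j}\,y_j+\xi_j)/z(t_j)$. As $z\ge1$ and $\sum_j\|\xi_j\|^2\le2$, we have $\|x\|\le4$. The first half of $Q_je_j$ vanishes, so $e_j^TQ_je_j$ is the squared norm of the second half of $e_j$ divided by $z'(t_j)<0$. Hence $\Psi_2\ge-Ch$. ∎

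## 4. Algorithm LSRS

### 4.1. The algorithm

Let $\tilde A=GA/\sqrt s$ have nonzero singular values $\tilde\sigma_i$, and put $S=\tilde A^T\tilde A$. Define
$$
\tilde r_\nu=\sum_i\frac{\tilde\sigma_i^2}{\tilde\sigma_i^2+\nu},\qquad\nu(\tau)=\inf\{\nu>0:\tilde r_\nu\le(1-\tau)s\},
$$
and
$$
\psi(\tau,\nu,a)=\frac{(\nu-\tau\lambda)_+\,(a+\tau\lambda)}{a+\nu},
$$
with $\psi(\tau,0,a)=0$ and $\psi(\tau,\infty,a)=a+\tau\lambda$. The shrinkage function is
$$
f(a)=w(1)(a+\lambda)-\int_d^1\psi\big(\tau,\nu(\tau),a\big)\,w'(\tau)\,d\tau. \tag{4.1}
$$
A constant weight $w$ would give a multiple of the usual preconditioner $S+\lambda I$.

**Algorithm 1** (LSRS; computes $\hat x\approx x^*$ when $r_\lambda\le\rho s$).

1. Draw an $s\times m$ standard normal matrix $G$ and form $\tilde A=GA/\sqrt s$.
2. Compute the nonzero singular values $\tilde\sigma_i$ of $\tilde A$ and the corresponding right singular vectors $\tilde V$.
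3. Set $D=\operatorname{diag}\big(f(\tilde\sigma_i^2)^{-1/2}\big)$.
4. If $\lambda=0$, set $N=\tilde VD$. Otherwise set $N=\tilde VD\tilde V^T+f(0)^{-1/2}(I-\tilde V\tilde V^T)$.
5. Solve $\min_y\|A_\lambda Ny-(b,0)\|$ iteratively from $y=0$, and return $\hat x=N\hat y$.

### 4.2. Theoretical properties

Assume for now that $\lambda>0$. The algorithm commutes with orthogonal changes of variable, so we may take $A^TA=\operatorname{diag}(a_1,\dots,a_n)$. The columns of $\tilde A$ are then $\sqrt{a_i}\,g_i$ with independent $g_i\sim N(0,I_s/s)$. The matrix $AH^{-1/2}$ has norm at most $1$ and squared Frobenius norm $r_\lambda\le s$. Hence $\mathbb E\|\tilde AH^{-1/2}\|\le2$ by Chevet's inequality, and w.o.p.
$$
S\preceq9H. \tag{4.2}
$$

For the analysis only, draw independent uniform variables $u_i\in(0,1)$ and define the nested sets
$$
J_\theta=\{i:u_i<a_i/(a_i+\theta)\},\qquad0<\theta\le\infty.
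$$
Then $\mathbb E|J_\theta|=r_\theta$. When $r_\theta\le s$, Bernstein's inequality shows that $|J_\theta|/s$ is w.o.p. within any fixed tolerance of its mean, regardless of $n$.

Let $\Pi_\theta$ project onto the orthogonal complement of $\{g_j:j\in J_\theta\}$, and let $\Pi_\theta^{(i)}$ be the same projector for $J_\theta\setminus\{i\}$. Write $\mathbb E_u$ for expectation over $u$ alone. The Cauchy–Schwarz and Markov inequalities give the following fact.

> **(A)** If an event $\mathcal E$ depending on $(g,u)$ holds w.o.p. and $\mathbb EZ^2\le Cs^2$, then w.o.p. in $g$ we have $\mathbb E_u[|Z|1_{\mathcal E^c}]\le\delta/2$.

We first identify the average of the random projector.

**Lemma 4.1.** *Let $\theta>0$ satisfy $r_\theta=(1-t)s$ with $t\in[d,1)$, and put $R=(I+\tilde A\tilde A^T/(t\theta))^{-1}$. Then w.o.p.*
$$
\|\mathbb E_u\Pi_\theta-R\|\le\delta,\qquad|\tilde r_{t\theta}-r_\theta|\le2\delta s.
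$$
*Also, for each fixed $i$, w.o.p. $\big|\mathbb E_u\|\Pi_\theta^{(i)}g_i\|^2-t\big|\le\delta$.*

*Proof.* Drop the subscript $\theta$ and let $\pi_i=a_i/(a_i+\theta)$. We have $\Pi g_i=1_{\{i\notin J\}}\Pi^{(i)}g_i$, and $\Pi^{(i)}$ does not depend on $u_i$. Since $\pi_i/(1-\pi_i)=a_i/\theta$, the matrix
$$
Z=\frac1t\sum_{i\in J}g_i(\Pi^{(i)}g_i)^T-(I-\Pi)
$$
satisfies the exact identity
$$
\mathbb E_uZ=\sum_i\frac{a_i}{t\theta}\,g_ig_i^T\,\mathbb E_u\Pi+\mathbb E_u\Pi-I=R^{-1}\mathbb E_u\Pi-I. \tag{4.3}
$$

Let $F$ have the columns $g_i$, $i\in J$. W.o.p. in $(g,u)$, it has full column rank and $\kappa(F)\le C$. The rows of $F^\dagger$ are then $(\Pi^{(i)}g_i)^T/\|\Pi^{(i)}g_i\|^2$, and $FF^\dagger=I-\Pi$. Therefore
$$
Z=F\operatorname{diag}\big(\|\Pi^{(i)}g_i\|^2/t-1\big)F^\dagger.
$$
Given $J$, the variable $s\|\Pi^{(i)}g_i\|^2$ is chi-squared with $(s-|J\setminus\{i\}|)_+$ degrees of freedom. A union bound over $i\in J$ gives $\|Z\|\le\delta/2$ w.o.p.

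In all cases $\|Z\|\le1+t^{-1}\sum_{i\in J}\|g_i\|^2$, which has second moment $O(s^2)$. Now (A), (4.3) and $\|R\|\le1$ prove the first bound. The second follows by taking traces, since $\operatorname{tr}R=s-\tilde r_{t\theta}$ and $\mathbb E_u\operatorname{tr}\Pi=\mathbb E(s-|J|)_+=ts+O(\sqrt s)$. The last follows from the chi-squared law and (A). ∎

We next analyze a version of $f$ with deterministic thresholds. Put $\theta_0=\infty$ and
$$
\theta_k=\inf\{\theta>0:r_\theta\le khs\}\quad(1\le k\le L),\qquad\nu_k=t_k\theta_k,\qquad\psi_k(a)=\psi(t_k,\nu_k,a).
$$
Let $f_L=\sum_{k=0}^L\beta_k\psi_k$.

**Lemma 4.2.** *If $r_\lambda\le\rho s$, then w.o.p.*
$$
(1-C\sqrt h)H\preceq f_L(S)\preceq(\kappa_*^2+C\sqrt h)H.
$$

*Proof.* Let $\ell$ be the largest index with $\theta_\ell>\lambda$. Then $\ell<L$, $r_\lambda\le(\ell+1)hs$, and $\psi_k=0$ for $k>\ell$. For $k\le\ell$ we have $r_{\theta_k}=khs$. For these $k$, write
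$$
J_k=J_{\theta_k},\qquad\Pi_k=\Pi_{\theta_k},\qquad\omega_k=1-\lambda/\theta_k,\qquad R_k=(I+\tilde A\tilde A^T/\nu_k)^{-1}.
$$
In particular $J_0=\emptyset$, $\Pi_0=R_0=I$ and $\omega_0=1$. Direct calculation gives
$$
\psi_k(S)=\omega_k^2\,\tilde A^TR_k\tilde A+\omega_kt_k\lambda I. \tag{4.4}
$$
Also put $J=J_\lambda$ and $c_i=a_i/(a_i+\lambda)=\mathbb P(i\in J)$.

*Step 1: a random problem of small rank.* Let $\mathcal E$ be the event that, for all $y$ supported on $J$,
$$
(1-C\sqrt h)\|y\|^2\le\sum_{k=0}^{\ell}\beta_k\Big\|\Pi_k\sum_iy_ig_i\Big\|^2\le(\kappa_*^2+C\sqrt h)\|y\|^2. \tag{4.5}
$$
This event holds w.o.p. To see this, condition on $u$ and order $J$ so that $J_1,\dots,J_\ell$ are initial segments. Take $n_k=|J_k|$ for $k\le\ell$ and $n_k=\lfloor(kh+\delta)s\rfloor$ for $k>\ell$. W.o.p. these numbers satisfy the hypothesis of Lemma 3.3 and $|J|\le n_{\ell+1}$. Append independent normal columns, pad $y$ with zeros, and apply that lemma. The terms with $k>\ell$ vanish.

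Conditioning on $i\in J$, for any fixed $i$ with $a_i>0$, changes each count by at most one. So $\mathcal E$ also holds w.o.p. under this conditioning.

*Step 2: typical indices.* Let $Z=1+\sum_{j\in J}\|g_j\|^2$. Given $g$, call $i$ *typical* if $a_i>0$ and
$$
\mathbb E_u[Z1_{\mathcal E^c}\mid i\in J]\le\delta,\qquad\big|\mathbb E_u\|\Pi_k^{(i)}g_i\|^2-t_k\big|\le\delta\quad(0\le k\le\ell).
$$
By (A) and Lemma 4.1, each $i$ with $a_i>0$ is typical w.o.p., with constants independent of $i$. (For $k=0$ the condition concerns only $\|g_i\|^2$.) Since $\sum_ic_i\le s$, the Cauchy–Schwarz and Markov inequalities show that w.o.p.
$$
\sum_{i\text{ not typical}}c_i(1+\|g_i\|^2)\le\delta^2. \tag{4.6}
$$
This avoids a union bound over the $n$ columns. From now on, fix $g$ satisfying (4.2), (4.6), and $\|\mathbb E_u\Pi_k-R_k\|\le\delta$ for all $k\le\ell$.

*Step 3: averaging.* For $x$ supported on typical indices, define on those indices
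$$
y_i=1_{\{i\in J\}}\,\frac{a_i+\lambda}{\sqrt{a_i}}\,x_i,
$$
and let $y_i=0$ elsewhere. Then
$$
\mathbb E_u\|y\|^2=x^THx,\qquad\mathbb E_u\big[Z\|y\|^21_{\mathcal E^c}\big]\le\delta\,x^THx. \tag{4.7}
$$
The projector $\Pi_k$ annihilates the columns in $J_k$. Given $J_k$, the other indices belong to $J$ independently, with probabilities
$$
\frac{c_i-a_i/(a_i+\theta_k)}{1-a_i/(a_i+\theta_k)}=\omega_kc_i.
$$
For such an index, $y_i$ has conditional mean $\omega_k\sqrt{a_i}\,x_i$ and conditional variance $\omega_k\lambda(1+a_i/\theta_k)x_i^2$. Since $\mathbb P(i\notin J_k)=(1+a_i/\theta_k)^{-1}$, we obtain
$$
\begin{aligned}
\mathbb E_u\Big\|\Pi_k\sum_iy_ig_i\Big\|^2
&=\omega_k^2\,x^T\tilde A^T(\mathbb E_u\Pi_k)\tilde Ax+\omega_k\lambda\sum_ix_i^2\,\mathbb E_u\|\Pi_k^{(i)}g_i\|^2\\
&=x^T\psi_k(S)x+O(\delta)\,x^THx,
\end{aligned}
$$
by (4.2) and (4.4). The middle expression in (4.5) is always at most $CZ\|y\|^2$ in absolute value. Averaging (4.5) and using (4.7) therefore proves the asserted bounds for this $x$.

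*Step 4: the other indices.* Write a general vector as $x=x'+x''$, where $x'$ is its part on the typical indices. By (4.6),
$$
\|\tilde Ax''\|^2\le\delta^2\,x''^THx'',\qquad\lambda\|x''\|^2=(1-O(\delta))\,x''^THx''.
$$
So (4.4) gives
$$
x^Tf_L(S)x=x'^Tf_L(S)x'+\bar\beta\,x''^THx''+O(\delta)\,x^THx,\qquad\bar\beta=\sum_{k\le\ell}\beta_k\omega_kt_k.
$$
Because $1=\omega_0\ge\dots\ge\omega_\ell>0$, the number $\bar\beta$ is a convex combination of the partial sums $\sum_{k\le j}\beta_kt_k$, $j\le\ell$. Apply Lemma 3.3 to a coordinate vector $y$ in block $j$. There $\|\Pi_kFy\|^2$ is zero for $k>j$ and is w.o.p. $t_k+O(\delta)$ for $k\le j$. Thus each partial sum, and hence $\bar\beta$, lies in $[1-C\sqrt h,\ \kappa_*^2+C\sqrt h]$. As $H$ is diagonal, the lemma follows. ∎

We can now prove the main result.

**Theorem 4.3.** *For all $\rho,\alpha\in(0,1)$ there are $c>0$ and $s_0$, depending only on $\rho$ and $\alpha$, with the following property. For every $s\ge s_0$, every real matrix $A$, and every $\lambda\ge0$ with $r_\lambda\le\rho s$,*
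$$
\mathbb P\Big((1-\alpha)H\preceq f(S)\preceq(\kappa_*^2+\alpha)H\Big)\ge1-e^{-cs}. \tag{4.8}
$$
*On this event Algorithm 1 is well defined, $\operatorname{range}(N)=\operatorname{range}(A_\lambda^T)$, and all singular values of $A_\lambda N$ lie in $[(\kappa_*^2+\alpha)^{-1/2},\ (1-\alpha)^{-1/2}]$.*

*Proof.* Let $\lambda>0$. We compare $f$ with $f_L$. Extend the notation by $\nu_{-1}=\infty$ and $\nu_{L+1}=0$. By Lemma 4.1, w.o.p. $|\tilde r_{\nu_k}-khs|<hs$ for all $1\le k\le L$ with $\theta_k>0$. If $\theta_k=0$, then $\operatorname{rank}(A)\le khs$, so $\tilde r_\nu\le khs$ for all $\nu$. Since $\tilde r_\nu$ is monotone in $\nu$,
$$
\nu_{k+2}\le\nu(\tau)\le\nu_{k-1}\qquad\text{for }\tau\in[t_{k+1},t_k),\quad0\le k<L.
$$
The function $\psi$ is nondecreasing in $\nu$, is $\lambda$-Lipschitz in $\tau$, and lies between $0$ and $a+\tau\lambda$. On the same interval, therefore,
$$
|\psi(\tau,\nu(\tau),a)-\psi_{k+1}(a)|\le\psi_{k-1}(a)-\psi_{k+2}(a)+4h\lambda. \tag{4.9}
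$$
The right sides telescope, and their sum over $k$ is $O(a+\lambda)$. Since $w'$ is bounded and $\beta_{k+1}=-\int_{t_{k+1}}^{t_k}w'$, we get $|f(a)-f_L(a)|\le Ch(a+\lambda)$ for all $a\ge0$. By (4.2), $f(S)-f_L(S)$ lies between $-ChH$ and $ChH$. Lemma 4.2 now gives (4.8) when $L$ is large enough in terms of $\rho$ and $\alpha$.

For $\lambda=0$, apply this result with $\lambda=1/j$, noting that $r_{1/j}\le r_0$. The thresholds $\nu(\tau)$ do not depend on $\lambda$, so $f(S)$ converges as $j\to\infty$ by dominated convergence. With probability at least $1-e^{-cs}$ the event in (4.8) occurs for infinitely many $j$, and then it holds in the limit.

The last assertions hold because, on this event, $f(S)$ and $H$ have the same range and $N^Tf(S)N=I$. ∎

**Theorem 4.4.** *Let $\gamma_*=(\kappa_*-1)/(\kappa_*+1)$. Then*
$$
\gamma_*^2\le\frac{2(1-\sqrt{1-\rho})}{2-\sqrt{1-\rho}}<\rho.
$$
*Suppose $r_\lambda\le\rho s$ and fix $\alpha\in(0,1-\gamma_*)$. W.o.p., for all $b$ and all $\varepsilon\in(0,1)$, Algorithm 1 with LSQR or the Chebyshev semi-iterative method reaches $\|A_\lambda(\hat x-x^*)\|\le\varepsilon\|A_\lambda x^*\|$ in exact arithmetic within*
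$$
\big\lceil(\log\varepsilon-\log2)/\log(\gamma_*+\alpha)\big\rceil
$$
*iterations.*

*Proof.* The first assertion restates Lemma 3.2. Because $\operatorname{range}(N)=\operatorname{range}(A_\lambda^T)$, preconditioning preserves the min-length solution [19, Theorem 3.2]. Suppose the singular values lie in a known interval whose endpoints have ratio $\kappa$. After $k$ steps, both methods then have relative error at most $2((\kappa-1)/(\kappa+1))^k$. Apply Theorem 4.3 with a sufficiently small accuracy parameter. ∎

### 4.3. Running time complexity

LSRS uses $s$ products with $A^T$ and one SVD of size $s\times n$. Each iteration uses one product with $A$, one with $A^T$, and $O(m+n\min(s,n))$ other operations. These are the costs of LSRN, except that $s$ now needs to exceed only $r_\lambda$. The spectral interval is known in advance, so the Chebyshev method applies without any estimation of singular values.

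The only new work is the evaluation of $f$. The weight $w$ depends on $\rho$ alone and can be tabulated. By (4.9), Theorem 4.3 remains true if (4.1) is replaced by
$$
\beta_0(a+\lambda)+\sum_{k=1}^L\beta_k\,\psi\big(t_k,\nu(t_k),a\big)
$$
with $L=L(\rho,\alpha)$. This requires solving $L$ monotone scalar equations, none of which involves $\lambda$.

The gain can also be stated in terms of oversampling. For a large target condition number $K$, LSRN needs $s\approx(1+4/K)\operatorname{rank}(A)$. By Lemma 3.2, $s\approx(1+64/K^2)\,r_\lambda$ suffices for LSRS as $r_\lambda\to\infty$.

For an under-determined problem, applying the construction to $A^T$ gives a left preconditioner for $(A\ \ \sqrt\lambda I)$ with the same bounds. A penalty $\|Wx\|^2$ with nonsingular $W$ is handled by applying it to $AW^{-1}$ with $\lambda=1$.

## 5. Optimality

In this section $r=\lfloor\rho s\rfloor$, and $T$ is the triangular QR factor of an $s\times r$ matrix with independent $N(0,1/s)$ entries. We first show that no fixed weighting of $T$, diagonal or otherwise, beats $\kappa_*$. The resolvent calculation follows the method of Haagerup and Thorbjørnsen [11].

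**Lemma 5.1.** *If $K<\kappa_*^2$, there is $c>0$ such that, for all large $s$,*
$$
\sup_{V\succ0}\ \mathbb P\big(\kappa(V^{-1/2}T)^2\le K\big)\le e^{-cs}.
$$

*Proof.* Suppose instead that, along a sequence $s\to\infty$, some $V$ gives probability $e^{-o(s)}$. Fix $K'\in(K,\kappa_*^2)$. Constants may now depend on $K$ and $K'$. W.o.p. the singular values of $T$ lie in $[(1-\sqrt\rho)/2,\,3]$, so $\kappa(V)$ is bounded. Scale $V$ to have norm one.

Let $\tau_i=1-(i-1)/s$ and $D=\operatorname{diag}(\sqrt{\tau_i})$, and let $\bar T$ be $T$ with its diagonal replaced by $D$. For any fixed $\eta>0$, w.o.p. $\|T-\bar T\|\le\eta$, and the extreme singular values of $V^{-1/2}\bar T$ are within $\eta$ of their medians. The ratio of these medians is thus at most $\sqrt K+O(\eta)$. After rescaling $V$, there is $c_1>0$ such that $c_1I\preceq V\preceq I/c_1$ and, w.o.p.,
$$
V+c_1I\preceq\bar T\bar T^T\preceq K'V-c_1I. \tag{5.1}
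$$

For $W=K'V$ or $W=V$, set
$$
\mathcal H=\begin{pmatrix}I&-\bar T^T\\-\bar T&W\end{pmatrix},\qquad\mathcal G=(\mathcal H-\mathrm is^{-1}I)^{-1},\qquad\Gamma=\mathbb E[\mathcal H^{-1}\mid(5.1)].
$$
On (5.1), both $\mathcal H$ and $\mathcal H^{-1}$ are bounded, and always $\|\mathcal G\|\le s$. So every fixed moment of $\|\mathcal G\|$ is bounded, and $\mathbb E\mathcal G=\Gamma+o(1)$. The block $\Gamma_{22}$ is an average of $(W-\bar T\bar T^T)^{-1}$. It is uniformly positive definite for $W=K'V$ and uniformly negative definite for $W=V$.

Let $E_{ij}$ be the symmetric matrix with ones in positions $(r+i,j)$ and $(j,r+i)$. Gaussian integration by parts gives
$$
I=(\mathbb E\mathcal H-\mathrm is^{-1}I)\,\mathbb E\mathcal G-\mathbb E[\mathcal S\mathcal G],\qquad\mathcal S=\frac1s\sum_{i<j}E_{ij}\mathcal GE_{ij}.
$$
The off-diagonal part of $\mathcal S$ has Frobenius norm at most $\|\mathcal G\|_F/s$. Each diagonal entry has the form $s^{-1}\operatorname{tr}(P\mathcal G)$ for a coordinate projector $P$. By the Poincaré inequality its variance is at most $Cs^{-3}\mathbb E\|\mathcal GP\mathcal G\|_F^2=O(s^{-2})$. Summing over the $2r$ diagonal entries, we see that $\mathcal S$ may be replaced by the mean of its diagonal, with an error $O(s^{-1/2})$ in norm.

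Write
$$
\gamma_i=(\Gamma_{22})_{ii},\qquad z_j=1-\frac1s\sum_{i<j}\gamma_i,\qquad\phi_i=\frac1s\sum_{j>i}(\Gamma_{11})_{jj}.
$$
We have shown that
$$
\begin{pmatrix}\operatorname{diag}(z_j)&-D\\-D&W-\operatorname{diag}(\phi_i)\end{pmatrix}\Gamma=I+o(1). \tag{5.2}
$$
The $z_j$ are bounded below by a positive constant. For $W=V$ this holds because $\gamma_i<0$. For $W=K'V$ it follows from (5.2), because $\Gamma$ is then bounded and uniformly positive definite. Block inversion in (5.2) gives, uniformly in $i$,
$$
(\Gamma_{11})_{ii}=\frac1{z_i}+\frac{\tau_i\gamma_i}{z_i^2}+o(1),\qquad W_{ii}=(\Gamma_{22}^{-1})_{ii}+\frac{\tau_i}{z_i}+\phi_i+o(1).
$$

Let $z$ be piecewise linear with $z(1)=1$ and slope $\gamma_i$ on $(\tau_{i+1},\tau_i)$, the last piece being extended to $d$. It is admissible, and $z(\tau_i)=z_i$. By (3.1), on the $i$th piece,
$$
W_{ii}=\Phi[z](\tau)+(\Gamma_{22}^{-1})_{ii}-1/\gamma_i+o(1).
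$$
The difference $(\Gamma_{22}^{-1})_{ii}-1/\gamma_i$ is nonnegative if $\Gamma_{22}$ is positive definite, and nonpositive if it is negative definite. The two choices of $W$ thus yield an increasing $z_+$ and a decreasing $z_-$ with
$$
\Phi[z_+]\le K'V_{ii}+o(1)\le K'\Phi[z_-]+o(1).
$$
Integrating against $\mu$ and using (3.3) gives $X(1)\le K'Y(1)$. This contradicts $K'<\kappa_*^2$. ∎

The passage to arbitrary algorithms is a Hunt–Stein argument, as in [13, 14].

**Theorem 5.2.** *For every $\rho\in(0,1)$ and $K<\kappa_*(\rho)^2$ there are $C,c,s_0>0$ such that the following holds for $s\ge s_0$, $m\ge Cs$, $n\ge\rho s$ and $\lambda\ge0$. Consider any randomized algorithm that accesses $A\in\mathbb R^{m\times n}$ through $s$ adaptively chosen products $A^Tu$ and returns a symmetric matrix $P$. Then there is a matrix $A$ with $r_\lambda\le\rho s$ for which*
$$
\mathbb P\big(tH\preceq P\preceq tKH\ \text{ for some }t>0\big)\le e^{-cs}.
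$$

A preconditioner $N$ corresponds to $P=(NN^T)^\dagger$, with $\kappa(A_\lambda N)^2$ in the role of $K$. Every oblivious sketch with $s$ rows, followed by any computation, is such an algorithm.

*Proof.* The upper triangular $r\times r$ matrices with positive diagonal form a solvable, hence amenable, group. By Reiter's property [21], for every compact subset $\mathcal C$ and every $\eta>0$ there is a probability law on the group that moves by at most $\eta$ in total variation under left multiplication by any element of $\mathcal C$. We can therefore choose a random $B$ in the group, independent of $T$, such that $(T,TB)$ and $(T,B)$ are within $e^{-s}$ in total variation. Multiplying $B$ by a large constant preserves this and ensures $\lambda I\preceq B^TB$ with probability at least $1-e^{-s}$.

Take $A=(ZB\ \ 0)$, where $Z$ is an independent $m\times r$ standard normal matrix. Then $r_\lambda\le r$. We may assume that the queries are orthonormal. Given $B$, the internal randomness, and the earlier answers, the next row $u^TZ$ is standard normal. The answers are thus the rows of $\sqrt s\,QTB$, padded with zeros, where $\sqrt s\,QT$ is the QR factorization of a standard normal matrix. Here $Q$, $T$, $B$ and the internal randomness are independent.

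Fix $K'\in(K,\kappa_*^2)$ and let $P_1$ be the leading $r\times r$ block of $P$. For large $C$, the matrix $Z^TZ/m$ is w.o.p. as close to $I$ as we wish. Outside an exponentially unlikely event, success then implies $P_1\succ0$ and $\kappa(B^{-T}P_1B^{-1})\le K'$. With $R=TB$ and $V=RP_1^{-1}R^T$, this reads $\kappa(V^{-1/2}T)^2\le K'$.

The matrix $V$ is a function of $Q$, $R$ and the internal randomness. Up to $e^{-s}$ in total variation, it is independent of $T$. By Lemma 5.1, the success probability averaged over $A$ is exponentially small. The same bound therefore holds for some fixed $A$. ∎

## 6. Conclusion

For tall regularized LS problems of effective dimension at most $\rho s$, the best worst-case condition number obtainable from $s$ sketched rows tends to $\kappa_*(\rho)$. LSRS attains it with the projection and the SVD that LSRN already computes, for matrices of any size and rank.

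The results are for fixed $\rho$ and exact arithmetic. Unlike (1.2), they do not give the constants $c$ and $s_0$ explicitly, and we have not tested the method numerically. The lower bound concerns the condition number of a single preconditioner, so it does not rule out faster iterations that change the preconditioner as they proceed.

## References

[1] H. Avron, K. L. Clarkson, and D. P. Woodruff, *Sharper bounds for regularized data fitting*, APPROX/RANDOM, 2017.

[2] H. Avron, P. Maymounkov, and S. Toledo, *Blendenpik: Supercharging LAPACK's least-squares solver*, SIAM J. Sci. Comput., 32 (2010).

[3] Z. D. Bai and Y. Q. Yin, *Limit of the smallest eigenvalue of a large dimensional sample covariance matrix*, Ann. Probab., 21 (1993).

[4] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

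[5] M. Dereziński, B. Bartan, M. Pilanci, and M. W. Mahoney, *Debiasing distributed second order optimization with surrogate sketching and scaled regularization*, NeurIPS, 2020.

[6] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, *Precise expressions for random projections: Low-rank approximation and randomized Newton*, NeurIPS, 2020.

[7] D. L. Donoho and B. Ghorbani, *Optimal covariance estimation for condition number loss in the spiked model*, arXiv:1810.07403.

[8] M. L. Eaton and I. Olkin, *Best equivariant estimators of a Cholesky decomposition*, Ann. Statist., 15 (1987).

[9] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096.

[10] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985).

[11] U. Haagerup and S. Thorbjørnsen, *A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group*, Ann. of Math., 162 (2005).

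[12] D. Heidary, *SparseStack is an optimal oblivious subspace embedding*, arXiv:2609.02978.

[13] W. James and C. Stein, *Estimation with quadratic loss*, Proc. Fourth Berkeley Symposium, Vol. 1, 1961.

[14] J. Kiefer, *Invariance, minimax sequential estimation, and continuous time processes*, Ann. Math. Statist., 28 (1957).

[15] J. Lacotte and M. Pilanci, *Optimal randomized first-order methods for least-squares problems*, arXiv:2002.09488.

[16] J. Lacotte and M. Pilanci, *Effective dimension adaptive sketching methods for faster regularized least-squares optimization*, NeurIPS, 2020.

[17] F. Lehner, *Computing norms of free operators with matrix coefficients*, Amer. J. Math., 121 (1999).

[18] D. LeJeune, H. Javadi, and R. G. Baraniuk, *The implicit regularization of ordinary least squares ensembles*, AISTATS, 2020.

[19] X. Meng, M. A. Saunders, and M. W. Mahoney, *LSRN: A parallel iterative solver for strongly over- or under-determined systems*, arXiv:1109.5981.

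[20] I. K. Ozaslan, M. Pilanci, and O. Arikan, *M-IHS: An accelerated randomized preconditioning method avoiding costly matrix decompositions*, Linear Algebra Appl., 2023.

[21] A. L. T. Paterson, *Amenability*, American Mathematical Society, 1988.

[22] V. Rokhlin and M. Tygert, *A fast randomized algorithm for overdetermined linear least-squares regression*, Proc. Natl. Acad. Sci. USA, 105 (2008).

[23] A. Takemura, *An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population*, Tsukuba J. Math., 8 (1984).
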